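\documentclass[11pt,reqno]{amsproc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bN}{\mathbf{N}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Unknown correlations]{On the square-root law when the common beliefs are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal voting weight of a state in a council depends on the correlations among the voters, but a constitution has to be written without knowing them. We study this problem in the common belief model. The beliefs of the states may have any overall strength and any pattern of positive regression dependence, as long as no belief exceeds $\kappa$ times the smallest mean strength. We prove that the double majority with square-root and proportional weights secures at least $1/\max(8,2\kappa)$ of the expected net approval of a referendum, in every union. No weighted voting system has a guarantee that is uniform over all unions. Among double simple majorities whose weights are functions of a state's population, this pair of laws is the only one that does, up to bounded factors. For independent states sharing an unknown belief measure we determine the minimax weights for the least-squares criterion exactly.
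\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many unions of states take their decisions in a council. Each state sends one delegate, who casts all the votes of that state together. The Council of the European Union and the German Bundesrat work in this way. The founders of such a union have to decide how the votes of large and small states are to be counted.

The classical answer is the square-root law of Penrose \cite{Penrose}. If all citizens vote independently, weights proportional to the square root of the population bring the council closest to a referendum (see \cite{FM}). Kirsch \cite{Kirsch} showed how the answer changes with the correlations among the voters. For independent states the best weight of a state is its expected voting margin. If the citizens of a state share a `common belief', this margin grows like the population itself. Election data do not support the independence assumption \cite{GKB}.

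Optimal weights have since been computed in many models, including models with correlations across borders \cite{KL,KT1,KT2,Toth}. There is a parallel theory based on welfare \cite{BJ,BB,KLMT}, in which the square-root law and the proportional law also appear as the two extreme cases. In these works the optimal rule is derived from a given distribution of the votes, whose parameters may be estimated from data \cite{BMST}.

The concluding section of \cite{Kirsch} points out that this does not tell us how to write a constitution. Correlations change within a few years, whereas a constitution has to last. On informal grounds it recommends keeping the square-root law. In this paper we ask: `Is there a voting rule, depending only on the populations, that works whatever the common beliefs turn out to be?'

We judge a rule by its \emph{net approval}, the expected number of citizens who agree with the decision minus the number who disagree. Maximizing it is the same as minimizing the mean majority deficit of \cite{FM}. We allow beliefs of unknown strength, with an unknown pattern of positive dependence between the states. The one quantitative restriction is a bound $\kappa$ on the \emph{spread} of the beliefs, the ratio of their largest possible value to their smallest mean strength. Section \ref{sec:model} gives the definitions.

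The answer is a \emph{double majority}. Accept a proposal if it has a majority both with square-root weights and with proportional weights. For $\kappa\le4$ this rule secures at least one eighth of the net approval of a referendum, for any number of states and any populations (Section \ref{sec:double}).

One might expect that some compromise between the two sets of weights would do equally well. This is false. There are unions in which every choice of weights and quota fails almost completely for some beliefs of spread $1$. Moreover, the square-root law and the proportional law are, up to bounded factors, the only two laws that can be combined into a double simple majority with such a guarantee. No rule of any kind can guarantee more than one half in all unions (Section \ref{sec:limits}). We do not determine the best constant between $1/8$ and $1/2$.

The examples that defeat weighted voting use correlations across borders. If the states are independent, as in \cite{Kirsch}, and share an unknown belief measure, a compromise is possible. For large populations $N_\nu$ the best one is
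\[
w_\nu=\frac{\sqrt{N_\nu}}{\sqrt{\sum_\lambda N_\lambda}}+\frac{N_\nu}{\sqrt{\sum_\lambda N_\lambda^2}}\,.
\]
Its exact form is the unique minimax solution for Kirsch's least-squares criterion, in every union and with no restriction on the spread (Section \ref{sec:indep}).

We are not aware of earlier guarantees of this kind for councils. Robustness against dependence was studied by H\"aggstr\"om, Kalai and Mossel \cite{HKM} for a different purpose, the aggregation of information, and there it singles out weighted majorities. The proofs of our results are collected in the appendices (Sections \ref{app:double} to \ref{app:indep}).

\section{The general model}\label{sec:model}

A \emph{union} consists of $M$ states with populations $\bN=(N_1,\dots,N_M)$. Voter $i$ of state $\nu$ casts the vote $X_{\nu i}\in\{-1,1\}$. We write
\[
S_\nu=\sum_{i=1}^{N_\nu}X_{\nu i},\qquad P=\sum_{\nu=1}^M S_\nu,\qquad m_\nu=\E|S_\nu|
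\]
for the result in state $\nu$, the popular vote and the expected margin. The delegate of state $\nu$ votes $\xi_\nu=\sgn S_\nu$, and tosses a fair coin if $S_\nu=0$.

A \emph{council rule} is a function $D:\{-1,1\}^M\to\{-1,1\}$ of the votes $\xi=(\xi_1,\dots,\xi_M)$. Its \emph{net approval} is
\begin{equation}
U(D)=\E\big(P\,D(\xi)\big).
\end{equation}
A referendum has net approval $\E|P|$, and a rule that ignores the votes has net approval $0$. The mean majority deficit of $D$ is $\frac12(\E|P|-U(D))$.

A rule is \emph{weighted} if there are weights $w_\nu\ge0$ and a quota $Q\in\mathbb R$ such that $D=1$ exactly when $w\cdot\xi>Q$. By $D_w$ we denote the simple majority rule $\sgn(w\cdot\xi)$, with ties decided by the vote of state $1$. It is an odd and increasing function of $\xi$. Throughout, `increasing' and `decreasing' are meant in the weak sense, and coordinatewise for functions of several variables.

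The votes follow the common belief model of \cite{Straffin,Kirsch}, with one belief for each state. Let $Z=(Z_1,\dots,Z_M)$ be a random vector in $[-1,1]^M$ with the same distribution as $-Z$. Given $Z$, all votes are independent and
\[
\P(X_{\nu i}=1\mid Z)=\tfrac12(1+Z_\nu).
\]
For $Z=0$ the voters are independent. For $|Z_\nu|=1$ state $\nu$ votes as a block.

For $\kappa\ge1$ let $\B_\kappa$ be the class of these voting measures which satisfy two conditions.

\begin{enumerate}
\item[(P)] \emph{Positive dependence.} For every $\nu$ and every bounded increasing measurable $F$, the function $z\mapsto\E(F(Z)\mid Z_\nu=z)$ has an increasing version.
\item[(S)] \emph{Spread at most $\kappa$.} There is a number $s\ge0$ such that $\E|Z_\nu|\ge s$ and $|Z_\nu|\le\kappa s$ for all $\nu$.
\end{enumerate}

Condition (P) is the positive regression dependence used in statistics \cite{BY}. It says that a more favorable belief in one state is never evidence of less favorable beliefs elsewhere. The number $s$ in (S) is the strength of the beliefs. It is unknown, and it may be zero or depend on the union in any way.

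\medskip
\noindent\textbf{Example:} Let each $Z_\nu$ be uniform on $[-t,t]$, as in the Straffin-type example of \cite{Kirsch}. The spread is $2$ for every $t$. If $t$ varies between the states by a factor of at most two, the spread is at most $4$. Condition (P) holds if the $Z_\nu$ are independent, if they are all equal, or more generally if they are strictly increasing functions of the coordinates of a Gaussian vector with arbitrary non-negative correlations.
\medskip

The \emph{guarantee} of a rule in a given union is
\begin{equation}
\gamma_\kappa(D)=\inf_{\P\in\B_\kappa}\ \frac{U(D)}{\E|P|}\,.
\end{equation}
A \emph{constitution} assigns a council rule to every union. We call it \emph{universal} if for each $\kappa$ its guarantees are bounded below by a positive constant that does not depend on the union.

Finally, let $a(N)$ be the expected margin of $N$ independent voters, and put $a=(a_1,\dots,a_M)$ with $a_\nu=a(N_\nu)$. These are the exact square-root weights: $a(N)\sim\sqrt{2N/\pi}$. Szarek's inequality \cite{Szarek} states that
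\begin{equation}\label{eq:szarek}
\E|w\cdot\varepsilon|\ge\|w\|/\sqrt2
\end{equation}
for independent fair signs $\varepsilon_\nu$, where $\|\cdot\|$ is the Euclidean norm. In particular
\begin{equation}\label{eq:a}
N/2\le a(N)^2\le N .
\end{equation}

\section{The double majority}\label{sec:double}

Let the delegates vote once and count their votes twice, with the square-root weights and with the populations. The \emph{double majority}
\begin{equation}
D^*=\min(D_a,D_{\bN})
\end{equation}
accepts a proposal if both counts are in favor. Our main result is that this constitution is universal.

\begin{theorem}\label{th:main}
In every union and for every voting measure in $\B_\kappa$,
\begin{equation}\label{eq:main}
U(D^*)\ \ge\ \frac{\E|P|}{\max(8,2\kappa)}\,.
\end{equation}
\end{theorem}

The reason is as follows. When the two counts disagree, the proposal is rejected. Since a proposal and its opposite are equally likely, this is as good as following each count half of the time. The square-root count gives the right weights to the states with $s^2N_\nu\le1$, where chance outweighs belief. The proportional count, rescaled by $s$, gives the right weights to the others. Neither count gives any state more weight than its expected margin. Under positive dependence this makes each count useful, however the remaining states align.

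\begin{remarks}\label{rem:main}
(1) Both sides of (\ref{eq:main}) are linear in the voting measure. So the bound also holds for all mixtures of measures in $\B_\kappa$. The strength of the beliefs and the alliances between states may change from one proposal to the next.

(2) For example, take the additive model $Z_\nu=Y_0+Y_\nu$ (cf.\ \cite{KT1}), with independent summands, $Y_1,\dots,Y_M$ uniform on $[-t,t]$, and any symmetric $Y_0$ with $|Y_0|\le1-t$. Given $|Y_0|=y$, condition (P) holds and $\E|Z_\nu|\ge\max(y,t/2)\ge(y+t)/3$. Hence the constant $1/8$ applies.

(3) Some dependence on $\kappa$ is unavoidable. Take many independent states of the same large size, each of which votes as a block with probability $1/\kappa$ and has $Z_\nu=0$ otherwise. By (\ref{eq:best}) below and the central limit theorem, even the best rule for this measure obtains only about $\kappa^{-1/2}\,\E|P|$.
\end{remarks}

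In two cases we can drop condition (S) and improve the constant. The second is the Gaussian idealization of large populations.

\begin{theorem}\label{th:special}
\begin{enumerate}
\item If the $Z_\nu$ are independent and $\E|Z_\nu|$ does not depend on $\nu$, then $U(D^*)\ge\frac12\max_D U(D)$.
\item Suppose instead that $(S_1,\dots,S_M)$ is a centered Gaussian vector with non-negative correlations and variances $\alpha N_\nu+\beta N_\nu^2>0$, where $\alpha,\beta\ge0$. Then the double majority with weights $\sqrt{N_\nu}$ and $N_\nu$ has net approval at least $\frac1\pi\E|P|$.
\end{enumerate}
\end{theorem}

\section{The limits of other voting systems}\label{sec:limits}

We now show that one count is not enough, even if weights and quota are tailored to the union.

\begin{theorem}\label{th:weighted}
For every $c>0$ there is a union in which every weighted rule $D$ has $\gamma_1(D)<c$. In particular, no constitution consisting of weighted rules is universal.
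\end{theorem}

The union has a group of large states and a much more numerous group of small ones. If the voters are independent, the small states decide the popular vote and must be given a say. But then a faint common tendency among them suffices to take over the council. This happens even when the large states vote as blocks and decide the popular vote on their own.

Next we ask which pairs of laws can be used. For $f,g:\mathbb N\to(0,\infty)$ consider the constitution that requires a simple majority both with the weights $f(N_\nu)$ and with the weights $g(N_\nu)$. We write $f\asymp h$ if $f/h$ is bounded above and below by positive constants.

\begin{theorem}\label{th:unique}
This constitution is universal if and only if, possibly after exchanging $f$ and $g$,
\[
f(N)\asymp\sqrt N\qquad\text{and}\qquad g(N)\asymp N .
\]
\end{theorem}

Thus the familiar pair `a majority of the states and a majority of the population' is not universal. It becomes universal when the count of states is replaced by a square-root count.

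Finally, for $\kappa\le4$ no constitution can improve the constant of Theorem \ref{th:main} by more than a factor four.

\begin{theorem}\label{th:half}
For every $c>\frac12$ there is a union in which every council rule $D$ has $\gamma_1(D)<c$. The same holds for randomized rules.
\end{theorem}

\section{Independent states}\label{sec:indep}

We return to the setting of \cite{Kirsch}, where different states are independent. Then the $\xi_\nu$ are independent fair signs and $\E(P\mid\xi)=m\cdot\xi$. Hence
\begin{equation}\label{eq:best}
U(D)=\E\big((m\cdot\xi)D\big),\qquad U_{\max}:=\max_DU(D)=\E|m\cdot\xi| .
\end{equation}

Kirsch's criterion is the mean square distance between the popular vote and the council vote. Rescaling the weights does not change the voting system, so for $w\ne0$ we put
\[
\Delta(w)=\min_{c\in\mathbb R}\E\big((P-c\,w\cdot\xi)^2\big)=\E(P^2)-\frac{(w\cdot m)^2}{\|w\|^2}\,.
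\]
This is smallest for $w=m$, which is Theorem 2.1 of \cite{Kirsch}. Write $\hat x=x/\|x\|$. The weights $w$ achieve the fraction
\[
\eta(w,m)=\frac{\E(P^2)-\Delta(w)}{\E(P^2)-\Delta(m)}=(\hat w\cdot\hat m)^2
\]
of the largest possible reduction of the distance. Define $\theta\in[0,\pi/2)$ and the \emph{bisector weights} $w^*$ by
\begin{equation}\label{eq:bisector}
\cos\theta=\hat a\cdot\hat\bN,\qquad w^*=\hat a+\hat\bN .
\end{equation}

\begin{theorem}\label{th:bisector}
Let the $Z_\nu$ be independent with a common symmetric distribution $\mu$.
\begin{enumerate}
\item In every union and for every $\mu$,
\begin{equation}\label{eq:eta}
\eta(w^*,m)\ \ge\ \frac{1+\cos\theta}{2}\ >\ \frac12 .
\end{equation}
If $w$ is not a multiple of $w^*$, then $\eta(w,m)<\frac12(1+\cos\theta)$ either for independent voters or for block voting.
\item Along any sequence of unions with $\max_\nu N_\nu/\|\bN\|\to0$,
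\[
\inf_\mu\frac{U(D_{w^*})}{U_{\max}}=\cos\frac\theta2+o(1)=\max_D\,\inf_\mu\frac{U(D)}{U_{\max}}+o(1).
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Example:} Rounded populations of the 27 members of the EU give $\cos\theta\approx0.93$. Either pure law can fall to $\eta=\cos^2\theta\approx0.87$. The bisector weights never fall below about $0.97$.
\medskip

If the populations are not too unequal, no model for the beliefs is needed. Call a positive vector $m$ \emph{intermediate} if $m_\nu/\sqrt{N_\nu}$ increases and $m_\nu/N_\nu$ decreases with the population. This includes all laws $N^\alpha$ with $\frac12\le\alpha\le1$. These are the asymptotic power laws found in \cite{Kirsch} for beliefs that fade with the size of the state and for the mean field model.

\begin{theorem}\label{th:81}
Define $\theta$ and $w^*$ by (\ref{eq:bisector}) with $\sqrt{N_\nu}$ in place of $a_\nu$. If $\max N_\nu\le81\min N_\nu$, then (\ref{eq:eta}) holds for every intermediate $m$, and only the multiples of $w^*$ have this property. The statement is false if $81$ is replaced by a larger number.
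\end{theorem}

The condition on the populations holds for the states of the USA and for those of Germany.

\section{Conclusions}

The square-root law and the proportional law are usually presented as rivals, to be decided between by measuring correlations. If the common beliefs are unknown, our results suggest using both. For independent states with a common belief measure, the two normalized weight vectors should be added. If beliefs are positively dependent across borders, a guarantee for all unions cannot be obtained from any single set of weights. For beliefs of bounded spread it is obtained by keeping the two counts separate.

The unions in Theorem \ref{th:weighted} have very unequal populations. The theorem concerns weighted voting as a general principle and does not say that it performs badly in a particular existing union. It remains open to find the best constant in Theorem \ref{th:main}, and to treat states whose beliefs are opposed to each other.

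\section{Appendix 1: Proofs for Section \ref{sec:double}}\label{app:double}

We use Chebyshev's association inequality: two increasing functions of one real random variable have non-negative covariance. We start with a single state. Let $E_z$ denote expectation for $N$ independent votes of mean $z$, let $S$ be their sum, and put $q(z)=E_z(\sgn S)$. The function $q$ is odd and increasing. Writing $q_\nu$ for this function when $N=N_\nu$, we have $\E(\xi_\nu\mid Z)=q_\nu(Z_\nu)$.

\begin{lemma}\label{lem:one}
For $0\le z\le1$,
\begin{gather}
\max\big(a(N),Nz\big)\le E_z|S|\le a(N)+Nz,\label{eq:margin}\\
Nz\le\big(2a(N)+Nz\big)\,q(z).\label{eq:response}
\end{gather}
\end{lemma}

\begin{proof}
The case $z=1$ is clear. Let $z=\tanh h$ with $h\ge0$. The law of the votes has density proportional to $e^{hS}$ with respect to the law for $z=0$. By symmetry,
\[
E_z|S|=\frac{E_0(|S|\cosh hS)}{E_0(\cosh hS)},\qquad q(z)=\frac{E_0(\sinh h|S|)}{E_0(\cosh hS)} .
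\]
The association inequality, applied to $|S|$, gives $E_z|S|\ge a(N)$. Jensen's inequality gives $E_z|S|\ge Nz$. Votes of mean $z$ arise from fair votes by turning each `no' into a `yes' with probability $z$. This raises the sum by $Nz$ on average, which proves the upper bound in (\ref{eq:margin}).

Put $A=E_0(\sinh h|S|)$. Then $A\ge h\,a(N)\ge z\,a(N)$. Since $\cosh t\le1+\sinh t$ for $t\ge0$,
\[
q(z)\ge\frac{A}{1+A}\ge\frac{z\,a(N)}{1+z\,a(N)} .
\]
Thus $Nz\le(N/a(N)+Nz)\,q(z)$, and $N/a(N)\le2a(N)$ by (\ref{eq:a}).
\end{proof}

The next lemma extends the role of the expected margin to dependent states. Its last part is an instance of the principle that positive dependence spreads out a sum (see \cite{DDR}).

\begin{lemma}\label{lem:pos}
Assume (P).
\begin{enumerate}
\item $\E(\xi_\nu F(\xi))\ge0$ for every increasing $F$.
\item $\E(S_\nu D)\ge m_\nu\,\E(\xi_\nu D)$ for every odd increasing rule $D$.
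\item $\E|w\cdot\xi|\ge\|w\|/\sqrt2$ for all non-negative weights $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
For increasing $F$ let $F_\pm$ be $F$ with its $\nu$-th argument set to $\pm1$. Given $Z$, the $\xi_\lambda$ are independent with means $q_\lambda(Z_\lambda)$. So $\E(F_\pm\mid Z)$ is increasing in $Z$. By (P), the functions $G_\pm(z)=\E(F_\pm\mid Z_\nu=z)$ may be taken increasing. Note also that, given $Z_\nu$, the pair $(S_\nu,\xi_\nu)$ is independent of the votes of the other delegates.

(1) We have $\xi_\nu(F-F_-)\ge0$ and $\E(q_\nu(Z_\nu))=0$. Therefore
\[
\E(\xi_\nu F)\ge\E(\xi_\nu F_-)=\E\big(q_\nu(Z_\nu)G_-(Z_\nu)\big)\ge0 .
\]

(2) Take $F=D$. Reversing all votes and all coins preserves the measure and $\xi_\nu D$. Hence for each possible value $r$ of $|S_\nu|$,
\[
\psi(r):=\E\big(\xi_\nu D\bigm||S_\nu|=r\big)=\E(D\mid S_\nu=r,\ \xi_\nu=1)=\E\big(G_+(Z_\nu)\mid S_\nu=r\big).
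\]
The binomial distributions have monotone likelihood ratios. So the conditional law of $Z_\nu$ given $S_\nu=r$ increases stochastically with $r$, and $\psi$ is increasing. Since $S_\nu=|S_\nu|\xi_\nu$, the association inequality gives
\[
\E(S_\nu D)=\E\big(|S_\nu|\,\psi(|S_\nu|)\big)\ge m_\nu\,\E\big(\psi(|S_\nu|)\big)=m_\nu\,\E(\xi_\nu D).
\]

(3) Replace $\xi_1,\dots,\xi_M$ one at a time by fair signs $\varepsilon_1,\dots,\varepsilon_M$, independent of each other and of everything else. At step $\nu$ put $V=\sum_{\lambda<\nu}w_\lambda\varepsilon_\lambda+\sum_{\lambda>\nu}w_\lambda\xi_\lambda$. Then
\[
\E|V+w_\nu\xi_\nu|-\E|V+w_\nu\varepsilon_\nu|=\tfrac12\,\E\big(\xi_\nu(|V+w_\nu|-|V-w_\nu|)\big).
\]
For fixed $\varepsilon$, the factor multiplying $\xi_\nu$ is increasing in $\xi$. So the right side is non-negative by (1). Thus $\E|w\cdot\xi|\ge\E|w\cdot\varepsilon|$, and (\ref{eq:szarek}) applies.
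\end{proof}

\begin{lemma}\label{lem:average}
If $D_1$ and $D_2$ are odd rules, then
\[
U\big(\min(D_1,D_2)\big)=\tfrac12\big(U(D_1)+U(D_2)\big).
\]
\end{lemma}

\begin{proof}
We have $2\min(D_1,D_2)=D_1+D_2-|D_1-D_2|$. Reversing all votes and coins fixes $|D_1-D_2|$ and changes the sign of $P$. So $\E(P\,|D_1-D_2|)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By (\ref{eq:margin}) and (S) we have $m_\nu\ge a_\nu$ and $m_\nu\ge sN_\nu$. Parts (1) and (2) of Lemma \ref{lem:pos} give
\begin{equation}\label{eq:lower}
U(D_a)\ge\sum_\nu a_\nu\E(\xi_\nu D_a)=\E|a\cdot\xi|,\qquad U(D_\bN)\ge s\,\E|\bN\cdot\xi| .
\end{equation}

To bound the referendum from above, let $B=\E(P\mid Z)=\sum_\nu N_\nu Z_\nu$. By conditional independence and (\ref{eq:a}),
\[
\E\big((P-B)^2\big)\le\sum_\nu N_\nu\le2\|a\|^2 .
\]
Lemma \ref{lem:pos}(3) now yields
\begin{equation}\label{eq:noise}
\E|P-B|\le2\,\E|a\cdot\xi| .
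\end{equation}

By (P), the function $H_\nu(z)=\E(\sgn B\mid Z_\nu=z)$ may be taken increasing. By symmetry we may replace it by $\frac12(H_\nu(z)-H_\nu(-z))$, so that it is also odd. Then $zH_\nu(z)\ge0$ and $q_\nu(z)H_\nu(z)\ge0$ for all $z$. From (\ref{eq:response}) and $|Z_\nu|\le\kappa s$ we get
\begin{align*}
N_\nu\,\E(Z_\nu\sgn B)&=\E\big(N_\nu Z_\nu H_\nu(Z_\nu)\big)\\
&\le(2a_\nu+\kappa sN_\nu)\,\E\big(q_\nu(Z_\nu)H_\nu(Z_\nu)\big)\\
&=(2a_\nu+\kappa sN_\nu)\,\E(\xi_\nu\sgn B).
\end{align*}
Summing over $\nu$ gives $\E|B|\le2\,\E|a\cdot\xi|+\kappa s\,\E|\bN\cdot\xi|$. Together with (\ref{eq:noise}),
\begin{equation}\label{eq:upper}
\E|P|\le4\,\E|a\cdot\xi|+\kappa s\,\E|\bN\cdot\xi| .
\end{equation}
By (\ref{eq:lower}) and Lemma \ref{lem:average}, the right side is at most
\[
\max(4,\kappa)\big(U(D_a)+U(D_\bN)\big)=\max(8,2\kappa)\,U(D^*).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:special}]
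(1) Let $s=\E|Z_\nu|$. Condition (P) holds, and (\ref{eq:lower}) did not use the upper bound in (S). By (\ref{eq:margin}) we have $m_\nu\le a_\nu+sN_\nu$. With Lemma \ref{lem:pos}(1),
\begin{equation}\label{eq:split}
\E|m\cdot\xi|=\sum_\nu m_\nu\E(\xi_\nu D_m)\le\E|a\cdot\xi|+s\,\E|\bN\cdot\xi|\le2\,U(D^*).
\end{equation}
The claim follows from (\ref{eq:best}).

(2) Given $S_\nu=r$, the other coordinates have a fixed covariance matrix, and means that increase with $r$. So for odd increasing $D$ the function $\E(D\mid S_\nu=r)$ is odd and increasing. As before, $\E(S_\nu D)\ge m_\nu\E(\xi_\nu D)\ge0$.

Here $m_\nu=\sqrt{2/\pi}\,\sigma_\nu$, and the standard deviation $\sigma_\nu$ lies between the maximum and the sum of $\sqrt{\alpha N_\nu}$ and $\sqrt\beta N_\nu$. The argument for (\ref{eq:lower}) and (\ref{eq:split}) therefore shows that the net approval is at least $\frac12\E|m\cdot\xi|$.

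Let $r_\nu\ge0$ be the correlation of $S_\nu$ and $P$, so that $\sum_\nu\sigma_\nu r_\nu=\sqrt{\Var P}$. By Sheppard's formula $\E(\xi_\nu\sgn P)=\frac2\pi\arcsin r_\nu\ge\frac2\pi r_\nu$. Hence
\[
\E|m\cdot\xi|\ge\sum_\nu m_\nu\E(\xi_\nu\sgn P)\ge\frac2\pi\sqrt{\frac2\pi}\,\sqrt{\Var P}=\frac2\pi\,\E|P| .\qedhere
\]
\end{proof}

\section{Appendix 2: Proofs for Section \ref{sec:limits}}\label{app:limits}

We use Erd\H os's form of the Littlewood--Offord lemma \cite{Erdos}. If $j$ numbers are all at least $u>0$, their sum with independent fair signs lies in a given half-open interval of length $2u$ with probability at most $2^{-j}\binom{j}{\lfloor j/2\rfloor}\le j^{-1/2}$.

\begin{proof}[Proof of Theorem \ref{th:weighted}]
Let $r$ be a large integer. The union has $r$ large states with $r^4$ voters each, and $r^6$ small states with one voter each. Let $T_L$ and $T_S$ be the sums of the $\xi_\nu$ over the large and the small states. Put $\delta=r^{-2}$. We use two voting measures.

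Under $\P_1$ all voters are independent. The large states contribute variance $r^5$ to $P$. So for every rule
\begin{equation}\label{eq:P1}
U(D)\le\E(T_SD)+r^{5/2},\qquad \E|P|\ge r^3/\sqrt2 .
\end{equation}

Under $\P_2$ all $Z_\nu$ are $\pm1$. For the large states they are independent fair signs. Independently of these, draw $Y$ uniformly from $[-\delta,\delta]$. Given $Y$, the $Z_\nu$ of the small states are independent with mean $Y$. Here $P=r^4T_L+T_S$, the two terms are independent and centered, and $\E|T_S|\le\delta r^6+r^3\le2r^4$. So
\begin{equation}\label{eq:P2}
U(D)\le r^4\,\E(T_LD)+2r^4,\qquad\E|P|\ge r^{9/2}/\sqrt2 .
\end{equation}

Both measures belong to $\B_1$. For $\P_2$, condition (P) holds because $Y$ is stochastically at least as large given $Z_\nu=1$ as given $Z_\nu=-1$.

Fix $\epsilon\in(0,1)$ and an integer $K\ge1$. Let $D$ be a weighted rule with weights $w$ and quota $Q$. All terms $o(1)$ below refer to $r\to\infty$ and are uniform in $w$ and $Q$. In a group of $n$ states, call $\lceil\epsilon n\rceil$ states of largest weight \emph{heavy} and the others \emph{light}. Let $u$ and $v$ be the smallest heavy weights among the large and the small states respectively.

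If $vr^3\le u$ we work with $\P_1$ and the group of small states. Otherwise we work with $\P_2$ and the group of large states. In both cases the votes of the chosen group are independent fair signs, independent of all other votes. Let $n$ be the size of this group and $T$ the sum of its votes. Write $w\cdot\xi=C+V$, where $V$ is the contribution of its light states. Let $D'=1$ if $C>Q$ and $D'=-1$ otherwise.

The rule $D'$ is independent of the votes of these light states. Splitting $T$ into its heavy and light parts and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:light}
\E(TD)\le\sqrt{\lceil\epsilon n\rceil}+2\sqrt{n\,\P(D\ne D')}\,.
\end{equation}
Moreover, for every $R>0$,
\begin{equation}\label{eq:change}
\P(D\ne D')\le\frac{\E(V^2)}{R^2}+\P(|C-Q|\le R).
\end{equation}

\emph{Case 1: $vr^3\le u$.} Here $\E(V^2)\le v^2r^6\le u^2$. If $u=0$, then $D=D'$. Otherwise take $R=Ku$. Condition on all votes except those of the heavy large states. The Littlewood--Offord lemma gives
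\[
\P(|C-Q|\le R)\le\frac{K+1}{\sqrt{\epsilon r}}=o(1).
\]

\emph{Case 2: $vr^3>u$.} Here $v>0$ and $\E(V^2)\le u^2r\le v^2r^7$. Take $R=Kvr^{7/2}$. Realize the votes of the small states as $\sgn(Y-\Theta_\nu)$, with independent $\Theta_\nu$ uniform on $[-1,1]$. For fixed $\Theta$ and fixed votes of the large states, $C$ is an increasing function of $Y$. It jumps by at least $2v$ at each $\Theta_\nu$ belonging to a heavy small state. The values of $Y$ with $|C-Q|\le R$ thus form an interval $I$, whose interior contains at most $R/v=Kr^{7/2}$ of these points.

Divide $[-\delta,\delta]$ into $2K$ cells of equal length. The number of such points in one cell is binomial with mean at least $\epsilon r^4/(2K)$. With probability $1-o(1)$ each cell contains more than $Kr^{7/2}$ of them. In that event $I$ contains no whole cell, so its length is at most $2\delta/K$. Since $Y$ is uniform and independent of $I$,
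\[
\P(|C-Q|\le R)\le1/K+o(1).
\]

In both cases (\ref{eq:change}) gives $\P(D\ne D')\le2/K+o(1)$. By (\ref{eq:light}) and either (\ref{eq:P1}) or (\ref{eq:P2}),
\[
\gamma_1(D)\le\sqrt{2\epsilon}+\frac4{\sqrt K}+o(1).
\]
Choose $\epsilon$ small, $K$ large, and then $r$ large.
\end{proof}

The next proof needs a standard consequence of the central limit theorem.

\begin{lemma}\label{lem:clt}
Let the $\xi_\nu$ be independent fair signs. If $x$ and $y$ run through sequences of non-negative unit vectors whose largest coordinates tend to zero, then
\[
\E\big((x\cdot\xi)D_y\big)=\sqrt{2/\pi}\;x\cdot y+o(1).
\]
\end{lemma}

\begin{proof}
Pass to a subsequence on which $x\cdot y\to c$. By Lindeberg's theorem, $(x\cdot\xi,y\cdot\xi)$ converges to a pair $(G,G')$ of standard Gaussian variables with correlation $c$. Since $x\cdot\xi$ is bounded in $L^2$ and $G'\neq0$ almost surely, the expectation converges to $\E(G\sgn G')=c\sqrt{2/\pi}$.
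\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unique}]
We also write $f,g$ for the weight vectors. Suppose that $f\asymp\sqrt N$ and $g\asymp N$. By (\ref{eq:a}) there are positive constants with $c_1f_\nu\le a_\nu\le c_2f_\nu$. Lemma \ref{lem:pos} and $m_\nu\ge a_\nu$ give
\[
U(D_f)\ge c_1\E|f\cdot\xi|\ge c_1\E\big((f\cdot\xi)D_a\big)\ge\frac{c_1}{c_2}\,\E|a\cdot\xi| .
\]
In the same way $U(D_g)$ is at least a positive constant times $s\,\E|\bN\cdot\xi|$. Universality follows from (\ref{eq:upper}) and Lemma \ref{lem:average}.

Conversely, suppose that $\gamma_1\ge c>0$ in all unions, and fix $K>9/c^2$. Let $m(N)$ be either $a(N)$ or $N$. These are the expected margins for independent voters and for independent blocks, and both measures belong to $\B_1$. We claim that every $x\in\mathbb N$ satisfies
\begin{equation}\label{eq:alt}
K\,\frac{f(x)}{m(x)}\ge\sup\frac fm\qquad\text{or}\qquad K\,\frac{g(x)}{m(x)}\ge\sup\frac gm .
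\end{equation}

If not, there are $y_1,y_2$ with $(f/m)(y_1)>K(f/m)(x)$ and $(g/m)(y_2)>K(g/m)(x)$. Form a union with $\lfloor t/m(x)^2\rfloor$ states of size $x$, and $\lfloor t/(Km(y_j)^2)\rfloor$ states of size $y_j$ for $j=1,2$. Let $t\to\infty$. In the limit the states of size $x$ carry at most the fraction $1/K$ of $\|f\|^2$, and the other states carry at most the fraction $2/K$ of $\|m\|^2$. By the Cauchy--Schwarz inequality,
\[
\hat f\cdot\hat m\le\frac{1+\sqrt2}{\sqrt K}+o(1),
\]
and the same holds for $g$. We have $\E|P|\ge\E|m\cdot\xi|$. So by (\ref{eq:best}) and Lemmas \ref{lem:average} and \ref{lem:clt}, the guarantee is eventually below $3/\sqrt K<c$. This contradiction proves (\ref{eq:alt}).

Apply (\ref{eq:alt}) with $m=a$. One of the two suprema must be finite, say $\sup f/a$. Then $f(x)/x\to0$. So for $m(N)=N$ the first alternative fails for all large $x$. The second one must hold for these $x$, which gives $g\asymp N$. But then $\sup g/a=\infty$. So for $m=a$ the first alternative holds for every $x$, which gives $f\asymp a\asymp\sqrt N$.
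\end{proof}

\begin{proof}[Proof of Theorem \ref{th:half}]
Let state $1$ have $r^5$ voters, and add $r^6$ states with one voter each. Put $\delta=r^{-2}$, and let $G$ and $G'$ be independent fair signs. We again use two measures in $\B_1$.

In the first, $Z_1=G'$, and given $(G,G')$ the other $Z_\nu$ are independent signs with mean $\delta G$. Then $\E|P-r^5\xi_1|=O(r^4)$.

In the second, $Z_1=\delta G'$, and $Z_\nu=\delta G$ for all other states. Then $\E|S_1|=O(r^3)$ by (\ref{eq:margin}), and so $\E|P-r^4G|=O(r^3)$.

The joint law of $(G,\xi)$ is the same in both cases, and $\xi_1$ is a fair sign independent of $G$. For any function $D$ of $\xi$ with values in $[-1,1]$, the two ratios $U(D)/\E|P|$ therefore add up to
\[
\E\big((\xi_1+G)D\big)+O(1/r)\le\E|\xi_1+G|+O(1/r)=1+O(1/r).
\]
One of them is at most $\frac12+O(1/r)$. A randomized rule is covered by taking for $D(\xi)$ its expected decision.
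\end{proof}

\section{Appendix 3: Proofs for Section \ref{sec:indep}}\label{app:indep}

We first describe the expected margin $m_\mu(N)$ of $N$ voters with belief measure $\mu$. Put
\[
p(k)=\frac{a(k)}k,\qquad t_k=\int(1-z^2)^{k/2}\,d\mu(z).
\]
The numbers $t_k\in[0,1]$ decrease to a limit $t_\infty$.

\begin{lemma}\label{lem:rep}
The sequence $p$ is decreasing, and for all $N\ge1$,
\begin{equation}\label{eq:rep}
m_\mu(N)=(1-t_1)N+t_\infty\,a(N)+\sum_{k\ge1}(t_k-t_{k+1})\max\big(a(N),\,p(k)N\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma_n$ be the sum of the first $n$ votes and $e(n)=m_\mu(n)/n$. By exchangeability, $\E(\Sigma_{n-1}\mid\Sigma_n)=\frac{n-1}n\Sigma_n$. If $\Sigma_n\ne0$, then $\Sigma_{n-1}$ is zero or has the sign of $\Sigma_n$. If $\Sigma_n=0$, then $|\Sigma_{n-1}|=1$. Therefore, for $n\ge2$,
\[
e(n-1)-e(n)=\frac{\P(\Sigma_n=0)}{n-1}\,.
\]
For $\mu=\delta_0$ this shows that $p$ is decreasing. The probability of a tie under $\mu$ is $t_n$ times that for independent voters. Hence
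\[
e(n-1)-e(n)=t_n\big(p(n-1)-p(n)\big).
\]
The right side of (\ref{eq:rep}), divided by $N$, has the same differences. Indeed, from $N=n-1$ to $N=n$ the term $\max(p(N),p(k))$ drops by $p(n-1)-p(n)$ if $k\ge n$, and it is unchanged if $k<n$. Finally, both sides of (\ref{eq:rep}) equal $1$ at $N=1$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $x,y$ be positive vectors and let $g$ be their coordinatewise maximum. Then $\hat g\cdot(\hat x+\hat y)\ge1+\hat x\cdot\hat y$.
\end{lemma}

\begin{proof}
Scale so that $\|g\|=1$, and put $A=\|x\|\le1$ and $B=\|y\|\le1$. In each coordinate one of $g-x$ and $g-y$ vanishes. So these vectors are orthogonal, that is, $x\cdot y=g\cdot x+g\cdot y-1$. Using $g\cdot x\le A$ and $g\cdot y\le B$, we get
\begin{align*}
AB\big(g\cdot(\hat x+\hat y)-1-\hat x\cdot\hat y\big)&=1-AB-(1-B)\,g\cdot x-(1-A)\,g\cdot y\\
&\ge(1-A)(1-B)\ \ge\ 0.\qedhere
\end{align*}
\end{proof}

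\begin{proof}[Proof of Theorem \ref{th:bisector}]
(1) The vectors $m$ with
\begin{equation}\label{eq:cone}
w^*\cdot m\ge(1+\cos\theta)\,\|m\|
\end{equation}
form a closed convex cone. It contains $a$ and $\bN$. By Lemma \ref{lem:max} it contains $\max(a,t\bN)$ for all $t>0$. By Lemma \ref{lem:rep} it therefore contains the vector of expected margins for every $\mu$. Since $\|w^*\|^2=2(1+\cos\theta)$, inequality (\ref{eq:cone}) gives (\ref{eq:eta}).

Independent voters have $m=a$, and block voting has $m=\bN$. The quadratic form $(x\cdot\hat a)^2+(x\cdot\hat\bN)^2$ has largest eigenvalue $1+\cos\theta$, with eigenvector $w^*$. This eigenvalue is simple because $\cos\theta>0$. So $\eta(w,a)+\eta(w,\bN)<1+\cos\theta$ unless $w$ is a multiple of $w^*$.

(2) By (\ref{eq:rep}), $m_\mu(N)$ increases and $m_\mu(N)/N$ decreases with $N$. Hence $\max_\nu\hat m_\nu\le\max_\nu N_\nu/\|\bN\|$, and the same holds for $w^*$. Lemma \ref{lem:clt} and (\ref{eq:best}) give, uniformly in $\mu$,
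\[
U(D_{w^*})/U_{\max}=\hat w^*\cdot\hat m+o(1).
\]
By part (1), the infimum of $\hat w^*\cdot\hat m$ is $\cos(\theta/2)$, attained at $m=a$. For an arbitrary rule $D$, the ratios $U(D)/U_{\max}$ for $m=a$ and $m=\bN$ add up to
\[
\sqrt{\pi/2}\;\E\big((w^*\cdot\xi)D\big)+o(1)\le\sqrt{\pi/2}\;\E|w^*\cdot\xi|+o(1)=2\cos(\theta/2)+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:81}]
In this proof $a_\nu=\sqrt{N_\nu}$. Both $a$ and $\bN$ are intermediate, so uniqueness follows as above. We have to prove (\ref{eq:cone}).

Order the states by increasing population. Give state $\nu$ the probability $\hat m_\nu^2$, and denote the corresponding average by $\langle\cdot\rangle$. The sequence $u_\nu=\hat a_\nu/\hat m_\nu$ decreases and $v_\nu=\hat N_\nu/\hat m_\nu$ increases. We have $\langle u^2\rangle=\langle v^2\rangle=1$ and $\langle uv\rangle=\cos\theta$. Inequality (\ref{eq:cone}) reads $\langle u\rangle+\langle v\rangle\ge1+\langle uv\rangle$, or
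\begin{equation}\label{eq:cov}
-\Cov(u,v)\ge(1-\langle u\rangle)(1-\langle v\rangle).
\end{equation}

For $j<M$ let $F_j=\sum_{\nu\le j}\hat m_\nu^2$, $\alpha_j=u_j-u_{j+1}\ge0$ and $\beta_j=v_{j+1}-v_j\ge0$. The indicators of $\{\nu\le i\}$ and $\{\nu\le j\}$ have covariance $c_{ij}=F_{\min(i,j)}(1-F_{\max(i,j)})$, which satisfies $c_{ii}c_{jj}\le c_{ij}\le c_{ii}$. With $G_u=\sum\alpha_jc_{jj}$ and $G_v=\sum\beta_jc_{jj}$ we obtain
\[
-\Cov(u,v)=\sum_{i,j}\alpha_i\beta_jc_{ij}\ge G_uG_v,\qquad \Var u=\sum_{i,j}\alpha_i\alpha_jc_{ij}\le G_u(u_1-u_M).
\]
Put $r=u_1/u_M$ and $r'=v_M/v_1$. Since $u_M\le\langle u\rangle\le1$,
\[
1-\langle u\rangle=\frac{\Var u}{1+\langle u\rangle}\le\frac{r-1}2\,G_u .
\]
In the same way $1-\langle v\rangle\le\frac12(r'-1)G_v$. Now $rr'=\sqrt{N_M/N_1}\le9$, so
\[
(r-1)(r'-1)\le(\sqrt{rr'}-1)^2\le4 .
\]
This proves (\ref{eq:cov}).

For the last statement, let $r>3$ be rational. Take three sizes of states in the ratio $1:r^2:r^4$, and let $m$ take the values $1,r^2,r^3$ on them. This vector is intermediate. Choose the numbers of states so that the three sizes have probabilities $\epsilon,1-2\epsilon,\epsilon$, with $\epsilon$ small and rational. Then $u$ and $v$ are proportional to $(r,1,1)$ and $(1,1,r)$. As $\epsilon\to0$, the left side of (\ref{eq:cov}) is asymptotic to $\epsilon^2(r-1)^2$ and the right side to $\epsilon^2(r-1)^4/4$. So (\ref{eq:cov}), and with it (\ref{eq:eta}), fails. The ratio $r^4$ can be taken arbitrarily close to $81$.
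\end{proof}

\begin{thebibliography}{99}

\bibitem{BMST} M. Ballesteros, R. H. Mena, A. Siri-J\'egousse, G. Toth: Reconstruction of the probability measure and the coupling parameters in a Curie--Weiss model, arXiv:2505.21778.

\bibitem{BJ} S. Barber\`a, M. O. Jackson: On the weights of nations: assigning voting weights in a heterogeneous union, J. Polit. Econ. 114 (2006), 317--339.

\bibitem{BB} C. Beisbart, L. Bovens: Welfarist evaluations of decision rules for boards of representatives, Soc. Choice Welf. 29 (2007), 581--608.

\bibitem{BY} Y. Benjamini, D. Yekutieli: The control of the false discovery rate in multiple testing under dependency, Ann. Statist. 29 (2001), 1165--1188.

\bibitem{DDR} M. Denuit, J. Dhaene, C. Ribas: Does positive dependence between individual risks increase stop-loss premiums?, Insurance Math. Econom. 28 (2001), 305--308.

\bibitem{Erdos} P. Erd\H os: On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. 51 (1945), 898--902.

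\bibitem{FM} D. S. Felsenthal, M. Machover: \emph{The Measurement of Voting Power}, Edward Elgar, 1998.

\bibitem{GKB} A. Gelman, J. N. Katz, J. Bafumi: Standard voting power indexes do not work: an empirical analysis, Brit. J. Polit. Sci. 34 (2004), 657--674.

\bibitem{HKM} O. H\"aggstr\"om, G. Kalai, E. Mossel: A law of large numbers for weighted majority, Adv. in Appl. Math. 37 (2006), 112--123.

\bibitem{Kirsch} W. Kirsch: On Penrose's square-root law and beyond, Homo Oeconomicus 24 (2007), 357--380.

\bibitem{KL} W. Kirsch, J. Langner: The fate of the square root law for correlated voting, arXiv:1210.4758.

\bibitem{KT1} W. Kirsch, G. Toth: Collective bias models in two-tier voting systems and the democracy deficit, arXiv:2102.12704.

\bibitem{KT2} W. Kirsch, G. Toth: Optimal weights in a two-tier voting system with mean-field voters, arXiv:2111.08636.

\bibitem{KLMT} Y. Koriyama, J.-F. Laslier, A. Mac\'e, R. Treibich: Optimal apportionment, J. Polit. Econ. 121 (2013), 584--608.

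\bibitem{Penrose} L. S. Penrose: The elementary statistics of majority voting, J. Roy. Statist. Soc. 109 (1946), 53--57.

\bibitem{Straffin} P. D. Straffin: Homogeneity, independence, and power indices, Public Choice 30 (1977), 107--118.

\bibitem{Szarek} S. J. Szarek: On the best constants in the Khinchin inequality, Studia Math. 58 (1976), 197--208.

\bibitem{Toth} G. Toth: Probabilistic voting models with varying speeds of correlation decay, arXiv:2204.13360.

\end{thebibliography}

\end{document}
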